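# Too Large to Detect: The Detection Window of the Demeaned Fourier Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The demeaned Fourier test looks for anomalies in the residual left by fitting $K$ factors to an image of $N=HW$ pixels. It is known to respond to anomalies of amplitude as small as $N^{-1/2}$. We ask how *large* an anomaly can be before a fit with spare factors erases it. We assume comparable side lengths, a fixed $K$, a strong low-rank background and i.i.d. noise with all moments. For a fixed nondegenerate anomaly pattern whose rank fits into the spare factors, we prove that the statistic diverges if and only if the amplitude $\tau\le1$ satisfies $N^{-1/2}\ll\tau\ll N^{-1/6}$. Inside this window its order is $\min\{N\tau^2,(N\tau^6)^{-1}\}$. Above the window it is asymptotically equal to the statistic of an anomaly-free image. The cause is an inverse-cube law: a large singular value $\theta$ that has been fitted and removed leaves a trace of size $N/\theta^3$ in the residual. Patterns of higher rank, such as a disc, stay detectable for all $N^{-1/2}\ll\tau\ll1$. A degenerate pattern can have two disjoint windows.

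## 1. Introduction

Reconstruction-based anomaly detection assumes that the model cannot reproduce an anomaly. Fang et al. (2025) formalize this with a factor model, adapting a Fourier test of Fu, Hong and Wang (2023) to images. When the number $K$ of fitted factors equals the true number $R$, they give $N^{-1/2}$ as the smallest detectable amplitude. They remark that power may fall when $K>R$, and leave that case out.

In practice $R$ is unknown, and one is often advised to choose $K$ generously. A spare factor can then fit the anomaly. For changes of fixed size this is a known source of power loss (Breitung and Eickmeier, 2011; Yamamoto and Tanaka, 2015). So a detector with spare factors should have an upper detection limit as well as a lower one. Where is it?

There are two natural guesses. One is $\tau\asymp N^{-1/4}$, where the anomaly separates from the noise spectrum and principal components begin to fit it. The other is $\tau\asymp1$, where the anomaly is as strong as the background. Both are wrong. Principal components overestimate the singular value of the anomaly and misalign its singular vectors, and these two errors almost cancel. What remains stays visible up to $\tau\asymp N^{-1/6}$.

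Our contributions are as follows.

- **Theoretical contributions.** We expand the residual uniformly in the signal strength, from the noise level of a single pixel upward, including the spectral transition. We also expand the full statistic for signals of bounded rank away from that transition. This determines both ends of the detection window and the rate inside it, without Gaussian assumptions.
- **Practical contributions.** We show that a rectangle can be erased while a disc cannot. We also give a correction that restores divergence above the window without changing the statistic asymptotically under the strong-factor null.

Section 2 defines the test and Section 3 states the results. Section 4 gives the correction and Section 5 gives examples. Related work is in Appendix A and the proofs are in Appendix B.

## 2. Preliminaries

### 2.1. Hypothesis Testing

The image is generated by
$$X_{hw}=\lambda_{hw}^\top F_w+\varepsilon_{hw},\qquad \lambda_{hw}=\lambda_{h0}+\tau\,g(h/H,w/W),$$
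with $F_w\in\mathbb R^R$ and an amplitude $0\le\tau\le1$ that may depend on $N$. The null hypothesis $\mathbb H_0$ says that the loadings do not depend on $w$. In matrix form,
$$X=S+\varepsilon,\qquad S=\Lambda F^\top+\tau A,\qquad A_{hw}=g(h/H,w/W)^\top F_w .$$

Let $P_\Lambda,P_F$ project onto the column spaces of $\Lambda,F$, and write $P^\perp=I-P$ for any projection. The part of the pattern that the background cannot explain is
$$A_\perp=P_\Lambda^\perp AP_F^\perp=\sqrt N\sum_j s_j\,p'_jq_j'^\top,\qquad s_1\ge s_2\ge\cdots,$$
where the sum is a singular value decomposition (SVD).

### 2.2. Test Statistic

Let $X=\sum_k\hat\theta_k\hat p_k\hat q_k^\top$ be the SVD of the image. The estimated factors are $\hat F=\sqrt W(\hat q_1,\dots,\hat q_K)$. The residual is $\hat\varepsilon=\hat\varepsilon_K=\sum_{k>K}\hat\theta_k\hat p_k\hat q_k^\top$. The statistic of Fang et al. is
$$\hat D=N\int\Big\|\frac1N\sum_{h,w}\hat F_w\hat\varepsilon_{hw}\varphi_{hw}(u,v)\Big\|^2d\mu(u,v).$$
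Here $\varphi_{hw}$ is $e^{2\pi i(uh/H+vw/W)}$ minus its average over pixels, and $\mu$ is a fixed probability measure on $\mathbb R^2$ with a density.

Put
$$a_u=H^{-1/2}(e^{2\pi iuh/H})_h,\qquad E_v=\operatorname{diag}(e^{2\pi ivw/W}),\qquad \mathring E_v=E_v-W^{-1}(\operatorname{tr}E_v)I.$$
Let $\hat Q_K$ project onto the span of $\hat q_1,\dots,\hat q_K$. Since $\hat\varepsilon\hat Q_K=0$,
$$\hat D=\int\|a_u^\top\hat\varepsilon E_v\hat Q_K\|^2d\mu=\int\|a_u^\top\hat\varepsilon\mathring E_v\hat Q_K\|^2d\mu. \tag{1}$$

## 3. Asymptotic Theory

Throughout, $N\to\infty$, the integers $K\ge R\ge1$ are fixed, and $c,C$ denote positive constants. We assume the following.

1. $H\asymp W$. The $\varepsilon_{hw}$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite.
2. $\Lambda$ and $F$ are deterministic, $F^\top F=WI_R$ and $\sum_w\|F_w\|^4\le CW$. The eigenvalues of $\Lambda^\top\Lambda/H$ lie in $[c,C]$.
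3. $g:[0,1]^2\to\mathbb R^R$ is fixed and Riemann integrable. The functions $g(x,\cdot)$ have uniformly bounded variation.

### 3.1. Asymptotic Expansion

The two propositions below use only Assumption 1. They hold for any deterministic $S=\sum_k\theta_kp_kq_k^\top$ meeting their hypotheses. Define
$$\psi(\theta)=\min\{\theta,\;N/\theta^3\},\qquad \psi(S)=\sum_k\psi(\theta_k)p_kq_k^\top,\qquad \Delta=\|\psi(S)\|.$$
Let $P,Q$ project onto the spans of the $p_k$ and of the $q_k$, respectively, with $\theta_k>N^{1/4}$.

**Proposition 3.1.** *Suppose that $\theta_{K+1}\le N^{1/4}$ and $\sum_k\min\{\theta_kN^{-1/4},1\}\le N^{o(1)}$. Then, uniformly over deterministic unit vectors $a,b$,*
$$\mathbb E\,\big|a^\top\big(\hat\varepsilon-\psi(S)-P^\perp\varepsilon Q^\perp\big)b\big|^2=o(1+\Delta^2).$$

Thus a component below $N^{1/4}$ passes into the residual intact. A larger one is fitted, but leaves the trace $N/\theta^3$. This trace falls to the noise level only at $\theta\asymp N^{1/3}$.

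The weights $\hat F_w$ are random and depend on the residual, so the statistic needs a further argument.

**Proposition 3.2.** *Suppose that $S$ has bounded rank, $\theta_{K+1}\le N^{1/4}$ and $\Delta=o(N^{1/4})$. Let $Q^0$ project onto the leading $K-\operatorname{rank}Q$ right singular vectors of $\varepsilon$. Then*
$$\hat D^{1/2}=(D_1+D_2)^{1/2}+o_p(1+\Delta),$$
*where*
$$D_1=\int\big\|a_u^\top\big(\psi(S)+P^\perp\varepsilon Q^\perp\big)\mathring E_vQ\big\|^2d\mu=O_p(1+\Delta^2),$$
$$D_2=\int\big\|a_u^\top P^\perp\varepsilon\mathring E_vQ^0\big\|^2d\mu=O_p(1).$$

In particular, $\hat D=O_p(1)$ under $\mathbb H_0$ with at most $K$ strong factors. We say that an anomaly is *detected* if $\hat D\to\infty$ in probability.

### 3.2. Asymptotic Power with Enough Spare Factors

**Theorem 3.3.** *Suppose that $A$ has rank $r\ge1$, that $s_r\ge c$, and that $K\ge R+r$. Put $\kappa=\min\{N\tau^2,(N\tau^6)^{-1}\}$.*

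*(a) $\hat D=O_p(1+\kappa)$. If $\kappa\to\infty$, then $\mathbb P(\hat D\ge c'\kappa)\to1$ for some $c'>0$. Hence the anomaly is detected if and only if*
$$N^{1/2}\tau\to\infty\quad\text{and}\quad N^{1/6}\tau\to0 .$$

*(b) If $\tau=\omega N^{-1/6}$ with $\omega>0$ fixed, Proposition 3.2 applies with*
$$\psi(S)=\omega^{-3}\sum_{j\le r}s_j^{-3}p_j'q_j'^\top+o(1).$$

*(c) Let $\hat D_0$ be the statistic of the image $\Lambda F^\top+A+\varepsilon$, which satisfies $\mathbb H_0$ with $R+r$ strong factors. If $N^{1/6}\tau\to\infty$, then $\hat D-\hat D_0\to0$ in probability.*

The statistic peaks at $\tau\asymp N^{-1/4}$, where its order is $N^{1/2}$. Beyond that point, a stronger anomaly is harder to detect. At the upper end of the window, the *weakest* component of the anomaly produces the largest drift. Above the window, the anomaly cannot be told from an additional normal factor by $\hat D$, even when its amplitude tends to zero.

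### 3.3. Asymptotic Power with Too Few Spare Factors

**Theorem 3.4.** *Suppose that $s_{K-R+1}\ge c$; the rank of $A$ may be unbounded. If $N^{1/2}\tau\to\infty$ and $\tau\to0$, then $\mathbb P(\hat D\ge c'N\tau^2)\to1$ for some $c'>0$.*

Together, the theorems cover every fixed $K\ge R$ for a pattern of rank $r$ with $s_r\ge c$. Inside the window, such an anomaly is therefore detected under any data-driven choice of $K$ from a bounded range $[R,K_{\max}]$.

## 4. Methodology

Above the window, the evidence for the anomaly lies in the fitted singular values. If normal factors are strong, it can be restored by a power enhancement term in the manner of Fan, Liao and Yao (2015). Choose $\delta_N\to0$ as slowly as desired and set
$$\tilde D=\hat D+\delta_N^2\sum_{k\le K}\frac{N}{\hat\theta_k^2}\,\mathbf 1\big\{\hat\theta_k>2(\sqrt H+\sqrt W)\big\}.$$

**Corollary 4.1.** *Under $\mathbb H_0$ with at most $K$ strong factors, $\tilde D-\hat D\to0$ in probability. Under the conditions of Theorem 3.3, $\tilde D\to\infty$ in probability whenever $N^{-1/2}\ll\tau\ll\delta_N$.*

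The range cannot include a constant $\tau$, because the image then satisfies $\mathbb H_0$ with $R+r$ strong factors. The upper limit $N^{-1/6}$ is thus a property of the residual test and not of the testing problem.

## 5. Examples

**Rectangle and disc.** Take a flat background, so that $R=1$ and $\lambda_{h0}=F_w=1$, and fix any $K\ge2$. Let $g$ be the indicator of a region inside the open unit square. The $s_j$ converge to the singular values of the doubly centered kernel $g$.

- For an axis-parallel rectangle, $r=1$ and $s_1\ge c$. It is detected exactly when $N^{-1/2}\ll\tau\ll N^{-1/6}$.
- For a disc the kernel has infinite rank, since its chords are nested intervals of infinitely many lengths. It is detected whenever $N^{-1/2}\ll\tau\ll1$.

**Two windows.** Let $R=3$, $K=5$, $5\mid H$ and $8\mid W$. Let $b_1,\dots,b_5$ be the normalized indicators of five equal horizontal bands. Let $f_1,f_2,f_3$ be three columns of a $4\times4$ Hadamard matrix, repeated periodically and normalized. Obtain $f_4,f_5$ from $f_1,f_2$ by reversing the sign on the right half of the image. Set $F=\sqrt W(f_1,f_2,f_3)$, $\Lambda=\sqrt H(b_1,b_2,b_3)$ and
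$$A=\sqrt N\,(b_1f_2^\top+b_2f_3^\top+b_3f_4^\top+b_4f_1^\top+b_5f_5^\top).$$
This corresponds to a piecewise constant $g$.

**Proposition 5.1.** *For $\tau=N^{-\gamma}$ with $\gamma>0$, this anomaly is detected if $\gamma\in(\frac1{24},\frac18)\cup(\frac16,\frac12)$. For every other $\gamma>0$, $\hat D=O_p(1)$.*

As its amplitude grows, the anomaly appears, disappears, appears again and disappears again. So the nondegeneracy condition in Theorem 3.3 cannot be dropped.

## 6. Conclusion

With enough spare factors, the demeaned Fourier test detects a nondegenerate low-rank anomaly exactly for amplitudes between $N^{-1/2}$ and $N^{-1/6}$. The upper exponent comes from a cancellation that we prove for i.i.d. noise. We make no claim about heteroskedastic or dependent noise, or about neural reconstruction networks.

## References

- Bao, Z., Ding, X. and Wang, K. Singular vector and singular subspace distribution for the matrix denoising model. *Ann. Statist.*, 2021.
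- Benaych-Georges, F. and Nadakuditi, R. R. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
- Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. On the principal components of sample covariance matrices. *Probab. Theory Related Fields*, 2016. arXiv:1404.0788.
- Breitung, J. and Eickmeier, S. Testing for structural breaks in dynamic factor models. *J. Econometrics*, 2011.
- Chen, L., Dolado, J. J. and Gonzalo, J. Detecting big structural breaks in large factor models. *J. Econometrics*, 2014.
- Cipolloni, G., Erdős, L. and Schröder, D. Eigenstate thermalization hypothesis for Wigner matrices. *Comm. Math. Phys.*, 2021.
- Ding, X. Singular vector distribution of sample covariance matrices. *Adv. Appl. Probab.*, 2019. arXiv:1611.01837.
- Fan, J., Liao, Y. and Yao, J. Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 2015.
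- Fang, Y., Fang, Y., Chen, R., Xu, H., Ding, X. and Huang, Y. Demeaned Sparse: Efficient anomaly detection by residual estimate. *ICML*, 2025.
- Fu, Z., Hong, Y. and Wang, X. Testing for structural changes in large dimensional factor models via discrete Fourier transform. *J. Econometrics*, 2023.
- Han, X. and Inoue, A. Tests for parameter instability in dynamic factor models. *Econometric Theory*, 2015.
- Knowles, A. and Yin, J. Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, 2017. arXiv:1410.3516.
- Koltchinskii, V. and Xia, D. Perturbation of linear forms of singular vectors under Gaussian noise. arXiv:1506.02764, 2015.
- Liao, Y., Tong, X., Wang, W. and Xiu, D. Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448, 2026.
- Moon, H. R. and Weidner, M. Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 2015.
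- Yamamoto, Y. and Tanaka, S. Testing for factor loading structural change under common breaks. *J. Econometrics*, 2015.

## A. Related Work

**Structural change.** Breitung and Eickmeier (2011) observed that a break in the loadings acts like additional factors. Chen et al. (2014) and Han and Inoue (2015) build tests on this equivalence. Yamamoto and Tanaka (2015) show that it makes the power of a residual-based test nonmonotone, and theirs is the closest earlier phenomenon. We know of no earlier determination of the rate at which detection ends.

**Overestimated factor models.** Moon and Weidner (2015) and Liao et al. (2026) give conditions under which spare factors are harmless for regression inference. The latter also bound the overlap of the extra singular vectors with fixed directions, allowing cross-sectionally correlated noise. Those results do not describe the trace that a fitted component leaves in the residual.

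**Spiked matrices.** For $\theta$ a fixed multiple of $N^{1/4}$, the function $\psi$ can be obtained by multiplying the limits of the singular value and the two overlaps in Benaych-Georges and Nadakuditi (2012). The error there is $o(N^{1/4})$, which does not resolve $\psi$ at either end of our window. Koltchinskii and Xia (2015) and Bao et al. (2021) study finer fluctuations of the separated singular vectors.

We use the resolvent and sticking methods of Bloemendal et al. (2016). The gain from a traceless matrix between two resolvents is familiar from Cipolloni et al. (2021). Lemma B.2 derives the form we need from exchangeability.

## B. Proofs

### B.1. Notation and Inputs

Put $n=\sqrt N$, $Z=\varepsilon/\sqrt n$, $t_k=\theta_k/\sqrt n$ and $\hat t_k=\hat\theta_k/\sqrt n$. Then $\psi(\theta_k)=\sqrt n\min\{t_k,t_k^{-3}\}$. Write $Z=\sum_j\sigma_jp_j^0q_j^{0\top}$. We pass freely to subsequences.

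"With high probability" means with probability $1-O(n^{-D})$ for every $D$. We write $Y\prec\alpha$ if, for every $\epsilon>0$, $|Y|\le n^\epsilon\alpha$ with high probability. These bounds are uniform in deterministic parameters. We integrate them, or convert them to moment bounds, on events where the quantities are polynomially bounded.

Let $\mathcal Z,\mathcal S,\mathcal X$ be the dilations $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ of $Z$, $S/\sqrt n$ and $X/\sqrt n$. Set $G=(z-\mathcal Z)^{-1}$ and $\hat G=(z-\mathcal X)^{-1}$.

Put $\beta=W/n$ and $z_+=\beta^{1/2}+\beta^{-1/2}\ge2$. For $z\notin[-z_+,z_+]$, let $\zeta$ be the solution with $|\zeta|<1$ of
$$z^2=\zeta+\zeta^{-1}+\beta+\beta^{-1}.$$
Define $m_1=(1+\beta\zeta)/z$ and $m_2=(1+\zeta/\beta)/z$, so that $m_1m_2=\zeta$. Set $\Pi=\operatorname{diag}(m_1I_H,m_2I_W)$ and $\Xi=G-\Pi$.

We use three published facts, in which $x,y$ are deterministic unit vectors and $1\le|z|\le C$.

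**(F1)** $x^\top\Xi(z)y\prec\xi$ in each of the following cases (Knowles and Yin, 2017, Theorems 3.6 and 3.7):

- $\xi=n^{-1/2}$, if $\operatorname{dist}(z,[-z_+,z_+])\ge c$;
- $\xi=(n\eta)^{-1/2}$, if $z=E+i\eta$ with $E\ge1$ and $\eta\ge n^{-1+\epsilon}$;
- $\xi=\eta^{1/2}$, if $z=z_++i\eta$ with $\eta\ge n^{-2/3}$.

**(F2)** $|\sigma_j-z_+|\prec(j/n)^{2/3}$ for $j\le n^{2/3}$. For fixed $j$, $x^\top(p^0_j,q^0_j)\prec n^{-1/2}$ (ibid., Theorem 3.12 and Remark 3.13).

**(F3)** For fixed $j$ and $\epsilon>0$, $\mathbb P(\sigma_j-\sigma_{j+1}\le n^{-2/3-\epsilon})\to0$ and $\mathbb E\,q_j^0(1)^4\le CW^{-2}$. Both hold for Gaussian noise and transfer by edge universality (Bloemendal et al., 2016, Theorem 8.3; Ding, 2019, Theorem 1.6).

### B.2. Proof of Proposition 3.1

**Step 1: the resolvent.** Set $L=(I-\Pi\mathcal S)^{-1}$, $\mathcal M=\mathcal SL$ and $\hat\Pi=L\Pi$. On the plane spanned by $(p_k,0)$ and $(0,q_k)$, with $t=t_k$, these three matrices equal $(1-t^2\zeta)^{-1}$ times
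$$\begin{pmatrix}1&tm_1\\tm_2&1\end{pmatrix},\qquad t\begin{pmatrix}tm_2&1\\1&tm_1\end{pmatrix},\qquad\begin{pmatrix}m_1&t\zeta\\t\zeta&m_2\end{pmatrix}.$$
The factorization $I-G\mathcal S=(I-\Xi\mathcal M)(I-\Pi\mathcal S)$ gives
$$\hat G=\hat\Pi+L(I-\Xi\mathcal M)^{-1}\Xi L^\top=G+G\hat{\mathcal M}G,\qquad\hat{\mathcal M}=\mathcal M(I-\Xi\mathcal M)^{-1}. \tag{2}$$

Call $z$ *stable* if $|1-t_k^2\zeta|\ge c(1+t_k^2)$ for all $k$. At such a point $L$ and $\hat\Pi$ are bounded. The trace norm of $\mathcal M$ is at most $C\sum_k\min\{t_k,1\}\prec1$. So $\mathcal M=U_1U_2^\top$ with deterministic $U_i$ satisfying $\|U_i\|_F\prec1$, and (F1) gives $\|U_2^\top\Xi U_1\|_F\prec\xi$. When $\xi\le n^{-c}$, the Woodbury identity and (2) yield
$$x^\top\hat Gy=x^\top\hat\Pi y+x^\top L\Xi L^\top y+O_\prec(\xi^2). \tag{3}$$

**Lemma B.1.** *Let $E>0$ lie outside the spectrum of $\mathcal Z$. Let $\Pi=\operatorname{diag}(m_1I,m_2I)$ with any $m_1,m_2>0$, and put $\Xi=G(E)-\Pi$. Suppose that $I-\Pi\mathcal S$ and all $I-s\Xi\mathcal M$, $0\le s\le1$, are invertible. Then $E$ is not an eigenvalue of $\mathcal X$, and*
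$$\#\{k:\hat t_k>E\}=\#\{j:\sigma_j>E\}+\#\{k:t_k^2m_1m_2>1\}.$$

*Proof.* Write $\mathcal S=U\mathcal DU^\top$ with $\mathcal D$ invertible, and let $n_-$ count negative eigenvalues. Take the two Schur complements of $\begin{pmatrix}E-\mathcal Z&U\\U^\top&\mathcal D^{-1}\end{pmatrix}$ to obtain
$$n_-(E-\mathcal X)=n_-(E-\mathcal Z)+n_-(\mathcal D^{-1}-U^\top GU)-n_-(\mathcal D^{-1}).$$
The matrix $\mathcal D^{-1}-U^\top(\Pi+s\Xi)U$ is invertible for all $s\in[0,1]$, so we may replace $G$ by $\Pi$. Each $2\times2$ block then has two negative eigenvalues if $t_k^2m_1m_2>1$, and one otherwise. ∎

**Step 2: the separated components.** Assume that $\beta$, $\Delta/\sqrt n$ and $t_1,\dots,t_K$ have limits, the last in $[0,\infty]$. Let $J\le K$ be the number of $t_k$ with limit greater than one. For $t\ge1$ put $z_t^2=t^2+t^{-2}+\beta+\beta^{-1}$. Then
$$(1-t^2\zeta)(1-\zeta/t^2)=\zeta\,(z^2-z_t^2). \tag{4}$$

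Fix $\rho>\lim z_+$, with $\rho<\lim z_{t_J}$ if $J\ge1$. The circle $\mathcal C=\{|z|=\rho\}$ is stable. For $k\le J$ this follows from (4). For $k>J$ it follows from $|\zeta|\le1-c$ on $\mathcal C$.

Apply Lemma B.1 at $\rho\pm c$. With high probability, exactly $J$ of the $\hat t_k$ exceed $\rho$, and none is within $c$ of $\rho$. Hence $\hat\varepsilon_J/\sqrt n$ is the upper right block of $(2\pi i)^{-1}\oint_{\mathcal C}z\hat G\,dz$.

The function $zt\zeta/(1-t^2\zeta)$ behaves like $t/z$ at infinity. It has poles off the cut only if $t>1$. These lie at $\pm z_t$, and each has residue $(t-t^{-3})/2$. The $\hat\Pi$ term of (3) therefore contributes
$$\sum_{k\le J}t_k^{-3}p_kq_k^\top+\sum_{k>J}t_kp_kq_k^\top. \tag{5}$$

It remains to treat the second term of (3) and the difference
$$\hat\varepsilon_J-\hat\varepsilon=\sqrt n\sum_{J<k\le K}\hat t_k\hat p_k\hat q_k^\top.$$
For $j=\lceil\sqrt n\rceil$ we have $t_{j+1}\to0$. So Weyl's inequality and (F2) give $\hat t_K\ge\sigma_{K+j}-t_{j+1}\ge1$ with high probability. For real $x$ and $|E-\hat t_k|\le\eta$, the spectral theorem gives
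$$|x^\top(\hat p_k,\hat q_k)|^2\le4\eta\,|x^\top\hat G(E+i\eta)x|. \tag{6}$$
We apply this on a grid of spacing $\eta$ in $[1,\rho]$.

**Step 3: the case $\Delta/\sqrt n\to0$.** Here $t_k\to\infty$ for $k\le J$, and $t_{J+1}\to0$. So (5) equals $\psi(S)/\sqrt n$, and every $z$ with $1\le|z|\le C$ is stable. Put
$$\nu=\max\big\{n^{-1/4},\ \max_k\min(t_k,t_k^{-1})\big\}.$$
Then
$$\nu\to0,\qquad \nu\le n^{-1/6}(1+\Delta),\qquad L=\mathcal P^\perp+O(\nu), \tag{7}$$
where $\mathcal P^\perp=\operatorname{diag}(P^\perp,Q^\perp)$.

Take $x=(a,0)$ and $y=(0,b)$. Since $(2\pi i)^{-1}\oint zG\,dz=\mathcal Z$, the second term of (3) contributes $a^\top P^\perp ZQ^\perp b+O_\prec(\nu n^{-1/2})$.

Using (3) and (6) with $\eta=n^{-1+\epsilon}$ gives
$$x^\top(\hat p_k,\hat q_k)\prec n^{-1/2}\qquad(J<k\le K) \tag{8}$$
for every deterministic unit $x$. After multiplication by $\sqrt n$, the total error is $O_\prec(\nu)$. By (7) this is $o(1+\Delta)$.

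**Step 4: the case $\Delta\asymp\sqrt n$.** Now an error $o(\sqrt n)$ suffices. The matrix (5) is $\psi(S)/\sqrt n+o(1)$. The other terms of (3) contribute $O_\prec(1)$ to $a^\top\hat\varepsilon_Jb$, and $a^\top P^\perp\varepsilon Q^\perp b\prec1$.

Fix a small $\eta>0$ and take $z=E+i\eta$ with $E\in[1,\rho]$. For $t\le1$, identity (4) at $t=1$ gives
$$|1-t^2\zeta|\ge\tfrac12|1-\zeta|\ge c\sqrt\eta .$$
For large $N$, the same lower bound holds when $t\le1+o(1)$. The indices $k\le J$ are stable by (4), uniformly in $\eta$. Thus $\|\hat\Pi\|\le C\eta^{-1/2}$ with $C$ independent of $\eta$.

By (3) and (6), $|a^\top(\hat\varepsilon_J-\hat\varepsilon)b|\le C\sqrt{\eta n}$ with high probability. Let $\eta\to0$.

In both cases, the bound $\|\hat\varepsilon\|\le\sqrt n+\|\varepsilon\|$ controls the exceptional events. This gives the second-moment statement. ∎

### B.3. Proof of Proposition 3.2

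Identify $q\in\mathbb C^W$ with $(0,q)$, and extend $\mathring E_v$ by zero on the first block. Call a square matrix $Y(\varepsilon)$ of order $H+W$ *equivariant* if permuting the columns of $\varepsilon$ conjugates $Y$ by that permutation of the last $W$ coordinates. Let $\xi(Y)$ be the supremum of $\|x^\top Yy\|_{L^4}$ over deterministic unit vectors.

**Lemma B.2.** *For equivariant $Y_1,Y_2$ and deterministic unit vectors $x,y$,*
$$\|(Y_1x)^\top\mathring E_v(Y_2y)\|_{L^2}\le C\sqrt W\,\xi(Y_1)\xi(Y_2).$$

*Proof.* We may take $x,y$ real and $\xi(Y_1)=\xi(Y_2)=1$. Let $e_w$ be the diagonal entries of $\mathring E_v$, and put $d_w=(Y_1x)_w(Y_2y)_w$.

Since $\sum_we_w=0$, averaging over all matchings $\{w_i,w_i'\}$ with $\lfloor W/2\rfloor$ pairs gives
$$\operatorname{avg}\sum_i(e_{w_i}-e_{w_i'})\phi_i=\frac{2\lfloor W/2\rfloor}{W-1}\sum_we_wd_w,\qquad\phi_i=d_{w_i}-d_{w_i'}.$$
It therefore suffices to show that $\sum_{i,j}|\mathbb E\phi_i\bar\phi_j|\le CW$ for each matching. The diagonal terms are bounded.

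For $i\ne j$, regard $\Phi=\mathbb E\phi_i\bar\phi_j$ as a function of $\mathbf x=(x,y)$. It is a quartic form with bounded second derivatives on bounded sets. Let $\pi_i$ swap $w_i$ and $w_i'$. By equivariance, $\Phi(\pi_i\mathbf x)=\Phi(\pi_j\mathbf x)=-\Phi(\mathbf x)$. Hence
$$4\Phi(\mathbf x)=\Phi(\mathbf x)-\Phi(\pi_i\mathbf x)-\Phi(\pi_j\mathbf x)+\Phi(\pi_i\pi_j\mathbf x).$$
The swaps have disjoint supports, so the right side is a mixed second difference. It is at most $C\ell_i\ell_j$ in modulus, where $\ell_i=\|\pi_i\mathbf x-\mathbf x\|$. Finally, $\sum_i\ell_i^2\le8$, so $(\sum_i\ell_i)^2\le4W$. ∎

We are in the setting of Step 3 above. Let $\mathcal V$ be the complexified range of $\mathcal S$, which has bounded dimension. We use two terms.

- A vector is *diffuse* if it equals $Yy$, where $y$ is deterministic with $\|y\|\le1$ and $Y$ is equivariant with $\xi(Y)\prec n^{-1/2}$.
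- A vector is a *remainder* if it has the form $\delta=\delta^0+\int_0^1Y_sy_s\,ds$. Here the $Y_s$ are as above, uniformly in $s$, and $\delta^0,y_s\in\mathcal V$ may be random. The norms of $\delta$, $\delta^0$ and $y_s$ must be at most $C\nu$ with high probability.

Lemma B.2 and the definition give
$$\|x^\top\mathring E_vx'\|_{L^2}\prec n^{-1/2} \tag{9}$$
when $x$ is diffuse and $x'$ is diffuse or a deterministic unit vector. We apply (9) to remainders by expanding $\delta^0$ and $y_s$ in a fixed basis of $\mathcal V$.

**Step 1: the residual and the separated weights.** By (2), (7) and $L^\top=I+\mathcal M\Pi$, on $\mathcal C$ we have
$$\hat Gy=G(y+\hat{\mathcal M}Gy)=G\big(\mathcal P^\perp y+y(z)\big),$$
with $y(z)\in\mathcal V$ and $\|y(z)\|\le C\nu$ with high probability. The matrix $\Pi$ preserves $\mathcal V$. The matrix $\Xi$, restricted to the event $\|Z\|<\rho-c$, is equivariant with $\xi(\Xi)\prec n^{-1/2}$.

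Integrating $z\hat G(a_u,0)$ and $\hat G(0,q_k)$ around $\mathcal C$ therefore gives
$$\hat\varepsilon_J^\top a_u/\sqrt n=Z^\top P^\perp a_u+\text{remainder},\qquad\hat Q_Jq_k=q_k+\text{remainder}\quad(k\le J). \tag{10}$$
The vector $Z^\top P^\perp a_u$ is diffuse.

**Step 2: the spare weights.** Suppose that $m=K-J\ge1$. Put $\epsilon=1/100$, $\eta=n^{-2/3+\epsilon}$ and $z_0=z_++i\eta$. Let $\Omega$ be the event that
$$|\sigma_j-z_+|\le\eta/2\ \ (j\le m+1),\qquad\sigma_j-\sigma_{j+1}\ge\eta n^{-2\epsilon}\ \ (j\le m).$$
It is invariant under column permutations, and $\mathbb P(\Omega)\to1$ by (F2) and (F3). We work on $\Omega$ from now on.

Choose signs so that the first nonzero entry of $p_j^0$ is positive. Then $q_j^0$ is diffuse: use (F2) with $Y=\mathbf 1_\Omega(0,q_j^0)(e_1,0)^\top$, where $e_1$ is the first coordinate vector.

Let $\mathcal C_0$ be the circle with diameter $[(\sigma_m+\sigma_{m+1})/2,\ z_++\eta]$. For $z\in\mathcal C_0$ and every eigenvalue $\lambda$ of $\mathcal Z$, we have $|z_0-\lambda|\le7n^{2\epsilon}|z-\lambda|$. Consequently
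$$|(z-\lambda)^{-1}-(z_0-\lambda)^{-1}|\le21n^{2\epsilon}\eta\,|z_0-\lambda|^{-2}.$$
Also $\Pi(z_+)$ is real and $\Pi(z_0)-\Pi(z_+)=O(\sqrt\eta)$. So (F1) gives
$$\eta\|G(z_0)x\|^2=|\operatorname{Im}x^*G(z_0)x|\prec\sqrt\eta.$$
By the spectral theorem and Cauchy–Schwarz, simultaneously for $z\in\mathcal C_0$,
$$x^\top(G(z)-\Pi(z_+))y\prec n^{-1/3+3\epsilon},\qquad\|G(z)y\|\prec n^{1/6+2\epsilon}. \tag{11}$$

The point $z_+$ is stable. Use (2) with $\Pi(z_+)$ in place of $\Pi(z)$. It shows that $\hat{\mathcal M}$ is bounded on $\mathcal C_0$; it also maps into $\mathcal V$ and depends only on the $\mathcal V$-component of its argument. Lemma B.1, applied at the two ends of the diameter, shows that $\mathcal C_0$ encloses exactly $\hat t_{J+1},\dots,\hat t_K$.

Let $\hat\Gamma$ be the corresponding spectral projection of $\mathcal X$. For $w_j=(p_j^0,q_j^0)$ with $j\le m$, (2) gives
$$\hat\Gamma w_j=w_j+\frac1{2\pi i}\oint_{\mathcal C_0}G(z)\hat{\mathcal M}(z)w_j\,\frac{dz}{z-\sigma_j}.$$
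Here $\|\hat{\mathcal M}w_j\|\prec n^{-1/2}$ by (F2), and $|\mathcal C_0|/|z-\sigma_j|\le Cn^{2\epsilon}$.

Take $Y_s=\mathbf 1_\Omega\,n^{-1/6-3\epsilon}(G(z_s)-\Pi(z_+))$, where $z_s$ parametrizes $\mathcal C_0$. This is equivariant because $z_s$ depends only on the singular values of $Z$. By (11) we have $\xi(Y_s)\prec n^{-1/2}$, and the integral and its coefficients have norms $O_\prec(n^{-1/3+5\epsilon})$. Since $\nu\ge n^{-1/4}$, the integral is a remainder.

Taking lower blocks, we find that the span of $\hat q_{J+1},\dots,\hat q_K$ contains vectors
$$\tilde q_j'=q_j^0+\text{remainder}\qquad(j\le m). \tag{12}$$

**Step 3: substitution.** The $K$ vectors $\hat Q_Jq_k$ and $\tilde q_j'$ lie in the range of $\hat Q_K$. Their Gram matrix is $I+O(\nu)$, since the two groups are orthogonal. Write a typical one as $\tilde q=q+\delta$, where $q$ is $q_k$ or $q_j^0$. By (1),
$$\hat D=(1+o_p(1))\sum_{\tilde q}\int|a_u^\top\hat\varepsilon\mathring E_v\tilde q|^2d\mu .$$
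By (7), an error of size $O_p(n^\epsilon\nu)$ in $L^2(\mu)$ is $o_p(1+\Delta)$. We make four replacements.

- *Replace $\hat\varepsilon$ by $\hat\varepsilon_J$.* By (8), $(\hat\varepsilon_J-\hat\varepsilon)^\top a_u$ has norm $O_\prec(1)$. It lies in the span of the $\tilde q_j'$. Moreover $\tilde q_j'^\top\mathring E_v\tilde q=q_j^{0\top}\mathring E_vq+O(\nu)$, and (9) bounds the first term. The error is $O_p(n^\epsilon\nu)$.
- *Drop $\delta^0$.* Proposition 3.1 with $K=J$ bounds the error by $O_p(\nu(1+\Delta))$.
- *Drop the integral part of $\delta$.* By (9) and (10), the error is $O_p(\sqrt n\cdot n^{-1/2+\epsilon}\nu)$.
- *Replace $\hat\varepsilon_J$ by its expansion.* If $q=q_k$, Proposition 3.1 replaces it by $\psi(S)+P^\perp\varepsilon Q^\perp$. If $q=q_j^0$, (9) and (10) replace it by $P^\perp\varepsilon$, with error $O_p(n^\epsilon\nu)$.

What remains is $D_1+D_2$.

**Step 4: bounds on the limit terms.** Clearly $\mathbb ED_1\le C(1+\Delta^2)$. For $D_2$, put $d_w=\mathbf 1_\Omega\,(\varepsilon^\top P^\perp a_u)_w\,q_j^0(w)$. These variables are exchangeable. Since $\sum_we_w=0$ and $\sum_w|e_w|^2\le W$,
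$$\mathbb E\Big|\sum_we_wd_w\Big|^2\le2W\,\mathbb E|d_1|^2\le2W\,\|(\varepsilon^\top P^\perp a_u)_1\|_{L^4}^2\,\|q_j^0(1)\|_{L^4}^2\le C,$$
by (F3). Thus $D_2=O_p(1)$. ∎

### B.4. Lower Bounds for the Statistic

Write $[M,T]=(\int\|a_u^\top ME_vT\|^2d\mu)^{1/2}$. This is a seminorm in each argument and is at most $\|M\|\|T\|$. By (1), $\hat D^{1/2}\ge[\hat\varepsilon,\hat Q_R]$.

**Lemma B.3.** *For each $\delta>0$ there is $C_\delta$ such that, for all large $N$ and all $H\times W$ matrices $M$,*
$$N^{-1}\|A^\top MA^\top\|\le C_\delta[M,P_F]+\delta\|M\|.$$

*Proof.* Let $\|M\|=1$, and let $f_j$ be the $j$th column of $F/\sqrt W$. The function $f(u,v)=a_u^\top ME_vf_j$ is entire and bounded by $e^{2\pi(|u|+|v|)}$.

Entire functions with this bound form a compact family, and only the zero function vanishes $\mu$-almost everywhere. By compactness and Fatou's lemma, for every multi-index $\alpha$ and $\delta'>0$,
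$$|\partial^\alpha f(0)|\le C_{\alpha,\delta'}\|f\|_{L^2(\mu)}+\delta'.$$
Up to a constant, $\partial^\alpha f(0)$ equals $x^\top My$, where $x_h=H^{-1/2}(h/H)^{\alpha_1}$ and $y_w=(w/W)^{\alpha_2}f_j(w)$.

Approximate $g$ in $L^4$ by a polynomial. By Assumptions 2 and 3, $A/\sqrt N$ is then within any prescribed distance of a fixed finite combination of such matrices $xy^\top$. Substitute this approximation for both copies of $A$, and then choose $\delta'$ small. ∎

We also need a perturbation bound. Suppose that $\|B\|\le\alpha\sqrt N$ with $\alpha\to0$. By Wedin's theorem, the leading rank-$R$ projections $P_R,Q_R$ of $\Lambda F^\top+B$ are within $O(\alpha)$ of $P_\Lambda,P_F$. Hence
$$P_R^\perp(\Lambda F^\top+B)Q_R^\perp=P_\Lambda^\perp BP_F^\perp+O(\alpha^2\sqrt N). \tag{13}$$

Put $\theta=\tau\sqrt N$. When $\tau\to0$, apply (13) with $B=\tau A$. It shows that $S'=\sum_{k>R}\theta_kp_kq_k^\top$ satisfies
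$$S'=\tau A_\perp+O(\tau\theta). \tag{14}$$

**Lemma B.4.** *Suppose that the hypotheses of Proposition 3.1 hold, that $\tau\to0$ and that $\Delta\to\infty$. Suppose also that either*

*(i) $\|A^\top\psi(S)A^\top\|\ge cN\Delta$, or*

*(ii) $s_1\ge c$ and $\psi(\theta_{R+1})\ge c\Delta$.*

*Then $\mathbb P(\hat D\ge c'\Delta^2)\to1$ for some $c'>0$.*

*Proof.* First we show that (ii) implies (i). Let $P_R,Q_R$ be the leading projections of $S$. We have $\psi(S)=\psi(S')+O(N^{-1/2})$, and $\psi(S')=P_R^\perp\psi(S')Q_R^\perp$. By (14), $\tau Q_R^\perp A^\top P_R^\perp=S'^\top+O(\tau\theta)$ and $\theta_{R+1}\asymp\theta$. Therefore
$$\tau^2\|A^\top\psi(S')A^\top\|\ge\theta_{R+1}^2\psi(\theta_{R+1})-O(\tau\theta^2\Delta)\ge c\theta^2\Delta,$$
which gives (i).

Under (i), Lemma B.3 gives $[\psi(S),P_F]\ge c\Delta$. Since $Q_R-P_F=O(\tau)$, the same holds with $Q_R$ in place of $P_F$.

The projection $Q_R$ is deterministic, so Proposition 3.1 gives $[\hat\varepsilon,Q_R]\ge c\Delta-o_p(\Delta)$. Finally, Wedin's theorem gives
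$$\|\hat\varepsilon\|\,\|\hat Q_R-Q_R\|=O_p(\sqrt n\cdot n^{-1/2})=O_p(1),$$
so we may replace $Q_R$ by $\hat Q_R$. ∎

### B.5. Proof of Theorem 3.3

Let $\Lambda F^\top=U_0\Sigma_0V_0^\top$ and $A=U_A\Sigma_AV_A^\top$ be compact SVDs. Then
$$S=(U_0,U_A)\operatorname{diag}(\Sigma_0,\tau\Sigma_A)(V_0,V_A)^\top.$$
Since $s_r\ge c$ and $\|A\|\le C\sqrt N$, the matrices $P_\Lambda^\perp U_A$ and $P_F^\perp V_A$ have least singular values bounded below. So the two outer factors are uniformly well conditioned. It follows that
$$\theta_k\asymp\sqrt N\quad(k\le R),\qquad\theta_k\asymp\theta\quad(R<k\le R+r),\qquad\theta_{K+1}=0 .$$
The row and column spaces of $S$ do not depend on $\tau>0$. Also $\Delta\asymp\psi(\theta)+N^{-1/2}$ and $\psi(\theta)^2=\kappa$.

(a) If $\Delta=o(\sqrt n)$, the upper bound is Proposition 3.2. If $\Delta\asymp\sqrt n$, it follows from $\hat D\le\|\hat\varepsilon\|^2=O_p(n)$. If $\kappa\to\infty$, then $\tau\to0$ and Lemma B.4(ii) gives the lower bound. If $\kappa\not\to\infty$, then $\hat D$ is tight along a subsequence, so it does not diverge.

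(b) Here $\theta=\omega N^{1/3}$. So $\psi(S')=N\big((S'S'^\top S')^+\big)^\top$, where $+$ denotes the pseudoinverse. Now use (14) and the continuity of the pseudoinverse at constant rank.

(c) The matrix $\Lambda F^\top+A$ has $R+r$ nonzero singular values, all of order $\sqrt N$. It is therefore a strong-factor model with constant loadings. Both images have $\Delta\to0$ and the same $P$, $Q$ and $Q^0$. Apply Proposition 3.2 to each. ∎

### B.6. Proof of Theorem 3.4

By (14), $\theta_{K+1}\asymp\theta_{R+1}\asymp\theta$. There are two cases.

**Case $\theta_{K+1}\le\sqrt n$.** Then $\theta\le C\sqrt n$ and $\Delta\asymp\psi(\theta_{R+1})\asymp\theta$. To apply Lemma B.4(ii), we must check the sum condition of Proposition 3.1.

Each row of the matrix $(g_j(h/H,w/W))$ is a combination of indicators of initial segments, with coefficients bounded in $\ell^1$. Each segment is a union of $O(\log W)$ dyadic intervals. Each $w$ lies in $O(\log W)$ dyadic intervals. So this matrix factors as $UV^\top$, where all rows of $U$ and $V$ have norm $O(\sqrt{\log W})$.

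Multiplying row $w$ of $V$ by $F_{wj}$ and summing over $j$ shows that $A$ has trace norm $O(\sqrt N\log W)$. By Weyl's inequality,
$$\sum_k\min\{t_k,1\}\le R+C(\theta/\sqrt n)\log W=O(\log W).$$
Lemma B.4(ii) now applies.

**Case $\theta_{K+1}>\sqrt n$.** Then $\theta\ge c\sqrt n$, so $\|\tau A+\varepsilon\|\le C\theta$ with high probability. Applying (13) to $X$ gives
$$\hat\varepsilon_R=\tau A_\perp+P_\Lambda^\perp\varepsilon P_F^\perp+O(\tau\theta),\qquad\hat\varepsilon=P_\Lambda^\perp\hat\varepsilon P_F^\perp+O(\tau\theta).$$
It also gives $\|\hat\varepsilon\|\le C\theta$ and $\hat Q_R=P_F+O(\tau)$.

Let $U,V$ contain the first $K-R+1$ left and right singular vectors of $A_\perp$. Then $U^\top\hat\varepsilon_RV=\theta\operatorname{diag}(s_j)+o_p(\theta)$. The matrix $\hat\varepsilon_R-\hat\varepsilon$ has rank at most $K-R$. So $\|U^\top\hat\varepsilon V\|\ge c\theta$ with probability tending to one. Consequently
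$$\|A^\top\hat\varepsilon A^\top\|\ge\|A_\perp^\top\hat\varepsilon A_\perp^\top\|-O(N\tau\theta)\ge cN\theta .$$
Lemma B.3 gives $[\hat\varepsilon,P_F]\ge c\theta$. Replacing $P_F$ by $\hat Q_R$ costs only $O(\tau\theta)$. ∎

### B.7. Proofs of Corollary 4.1 and Proposition 5.1

**Corollary 4.1.** By (F2), $\|\varepsilon\|\le(1+o(1))(\sqrt H+\sqrt W)$ with high probability. Under $\mathbb H_0$, only the strong factors pass the threshold. Each contributes $O(\delta_N^2)$.

Under the alternative, $\hat D\to\infty$ along subsequences with $\theta=O(\sqrt n)$, by Theorem 3.3. If $\theta/\sqrt n\to\infty$, then $\hat\theta_{R+1}\asymp\theta$ passes the threshold. It contributes at least $c\delta_N^2/\tau^2\to\infty$. ∎

**Proposition 5.1.** The families $(b_j)$ and $(f_j)$ are orthonormal. In these bases,
$$\frac S{\sqrt N}=\begin{pmatrix}1&\tau&0&0\\0&1&\tau&0\\0&0&1&\tau\\\tau&0&0&0\end{pmatrix}\oplus(\tau).$$
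The first block has three singular values tending to one, and its determinant is $-\tau^4$. So $\theta_4=N^{1/2-\gamma}$ and $\theta_5\sim N^{1/2-4\gamma}$.

Thus $\Delta\to\infty$ exactly when $\gamma$ or $4\gamma$ lies in $(\frac16,\frac12)$. Otherwise $\Delta$ is bounded, and Proposition 3.2 gives $\hat D=O_p(1)$.

The matrix $A/\sqrt N$ is a partial isometry with the same row and column spaces as $S$. Hence $\|A^\top\psi(S)A^\top\|=N\Delta$, and Lemma B.4(i) gives divergence whenever $\Delta\to\infty$. ∎
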